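# When Nearest Neighbors Silence the Noise: A Phase Transition in One-shot Conditional Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a generator trained with a nearest-neighbor MMD loss learn the conditional distribution of its data? We study this question for the CGMMD sampler over ReLU networks and find a sharp phase transition. Suppose the loss uses $k$ neighbors in batches of $B$ inputs from $\mathbb R^d$, and the network has depth $\mathcal H$ and width $\mathcal W$. Below the threshold $\mathcal H\log\mathcal W=d^{-1}\log(B/k)$, the sampler is consistent with no smoothness assumption. Above it, for every fixed $k$ with $dk\ge3$, the sampler undergoes mode collapse, whatever the target. With the Gaussian kernel and responses in $\mathbb R^p$, the limiting generated law at a fresh input is a point mass or has dimension at most $p-d/2$. In particular, when $d>2p$ the generator learns to ignore its noise. Training with a fixed batch size always lies above the threshold, and every local minimizer of its population loss is collapsed. The condition $dk\ge3$ cannot be removed. The proofs rest on a collapse principle for quadratic energies of Markov kernels, which requires no regularity of the minimizer.

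## 1 Introduction

A conditional generator represents the law of a response $Y$ given an input $X$ as the law of $g(\eta,X)$, where $\eta$ is independent noise. Its advantage over regression lies in its dependence on $\eta$, which supplies prediction intervals, posterior samples and diverse reconstructions. Mode collapse destroys this advantage.

Collapse is commonly attributed to adversarial training. This motivates losses that can be minimized directly, such as the maximum mean discrepancy (MMD) of Gretton et al. (2012). In the conditional setting the natural target is the expected conditional MMD, or ECMMD (Huang et al., 2022). Chatterjee et al. (2024) showed that it can be estimated consistently by comparing residuals at neighboring inputs.

### 1.1 Minimizing a Nearest-Neighbor Estimate

Chatterjee, Choudhury and Hore (2025), henceforth CCH, minimize this estimate over ReLU networks and call the result CGMMD. They list the avoidance of mode collapse among its benefits. They prove consistency under a Lipschitz condition imposed on every network in the class, which they single out as their key assumption. Their theory builds one graph on the whole sample, while their algorithm builds a graph in each mini-batch.

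Two questions remain. What does the method learn over ordinary networks, which satisfy no such condition? And what does it learn with a fixed batch size?

### 1.2 Main Contributions

- **A sharp threshold.** With growing batches and $dk\ge3$, CGMMD passes from consistency for every target to inconsistency for every non-deterministic target at $\mathcal H\log\mathcal W=d^{-1}\log(B/k)$ (Theorem 4.3). The positive half needs no Lipschitz or continuity condition, and no tail condition on $X$.

- **Mode collapse without an adversary.** Above the threshold, with $k$ fixed, every near-minimizer collapses at fresh inputs. This is not overfitting, since the empirical loss is uniformly close to its expectation.

- **The mini-batch landscape.** For a fixed batch size, every local minimizer of the population loss is collapsed. A target with a conditional density is a strict saddle (Corollary 3.2).

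- **The exceptional cases.** Above the threshold, with growing batches, the joint law of $(X,Y)$ is recovered for every target exactly when $(d,k)$ is $(1,1)$, $(1,2)$ or $(2,1)$. Otherwise even the marginal law of $Y$ can be wrong (Theorem 4.6).

Earlier work is discussed in Appendix A.

## 2 Technical Background

The following conditions are in force throughout.

**Assumption 2.1.**

1. The law $\nu$ of $X$ has a density $f$ on $\mathbb R^d$, and $Y$ takes values in $\mathcal Y=[-1,1]^p$.
2. The kernel $\mathsf K$ on $\mathcal Y$ is continuous, positive definite, characteristic and bounded by $1$.

Let $\phi:\mathcal Y\to\mathcal K$ be the feature map into the reproducing kernel Hilbert space, and let $\mu(q)=\int\phi\,dq$. We call $\mathsf K$ *analytic* if $\phi$ extends to a real-analytic map $\mathbb R^p\to\mathcal K$. The Gaussian kernel is analytic. We call $f$ *smooth* if it is $C^\infty$ on an open set of full $\nu$-measure.

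### 2.1 ECMMD: The Nearest-Neighbor Estimate

A *conditional law* $Q=(Q_x)$ is a Markov kernel from $\mathbb R^d$ to $\mathcal Y$. The true one is $P=(P_x)$. The squared ECMMD is
$$\mathcal L(Q)=\mathbb E\|h_Q(X)\|^2,\qquad h_Q(x)=\mu(Q_x)-\mu(P_x).$$
In such expressions we identify a generator $g$ with the conditional law of $g(\eta,x)$, where $\eta\sim \mathrm N(0,I_m)$.

Split the independent observations $(X_i,Y_i,\eta_i)$, $i\le n$, into batches of size $B\ge k+2$. We discard any remainder and assume that $B$ divides $n$. Let $N(i)$ index the $k$ nearest neighbors of $X_i$ among the other inputs in its batch. The CGMMD loss is
$$\hat{\mathcal L}(g)=\frac1{nk}\sum_{i=1}^n\sum_{j\in N(i)}\big\langle\phi(g(\eta_i,X_i))-\phi(Y_i),\ \phi(g(\eta_j,X_j))-\phi(Y_j)\big\rangle. \tag{2.1}$$
The theory of CCH takes $B=n$, and their main experiments take $B=200$.

### 2.2 Collapsed Random Measures

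The generated law at a random input is a random element of the compact space $\mathcal P(\mathcal Y)$ of probability measures on $\mathcal Y$. Write $\dim$ for Hausdorff dimension, with $\dim\emptyset=-\infty$.

**Definition 2.2.** A random probability measure $\mathbf q$ on $\mathcal Y$ is *collapsed* if
$$\mathbb P\big(y\in\operatorname{supp}\mathbf q\text{ and }y'\in\operatorname{supp}\mathbf q\big)=0\quad\text{for all }y\ne y'.$$
It is *strongly collapsed* if, in addition, almost surely either $\mathbf q$ is a point mass or $\dim\operatorname{supp}\mathbf q\le p-d/2$.

Integrating over $(y,y')$ shows that the support of a collapsed measure is almost surely Lebesgue-null. When $d>2p$, a strongly collapsed measure is almost surely a point mass.

## 3 The Population Objective of CGMMD

Let $J$ be uniform on $N(1)$. Conditioning on the inputs gives $\mathbb E\hat{\mathcal L}(g)=\mathcal E(g)$, where
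$$\mathcal E(Q)=\mathbb E\langle h_Q(X_1),h_Q(X_J)\rangle=\frac{B-1}{k}\iint w(x,x')\langle h_Q(x),h_Q(x')\rangle\,d\nu\,d\nu. \tag{3.1}$$
The weight $w$ is the symmetrized probability of an edge. With $\Pi(x,x')=\nu\{v:\|v-x\|\le\|x-x'\|\}$ and $G(t)=\mathbb P(\mathrm{Bin}(B-2,t)<k)$, it is
$$w(x,x')=\tfrac12G(\Pi(x,x'))+\tfrac12G(\Pi(x',x)). \tag{3.2}$$

Two inputs at a small distance $t$ fail to be neighbors only if $k$ other inputs come closer. Thus $1-w\approx ct^{dk}$. Placing residuals $(1,-2,1)$ at three equally spaced inputs then costs about $c\,t^{dk}(8-2^{dk+1})$, which is negative when $dk\ge3$. Randomness in $Q$ leaves room for such perturbations. The difficulty is that the available perturbations depend on the support of $Q_x$, which may vary arbitrarily with $x$.

### 3.1 A Collapse Principle

In this subsection, $\nu$ is any probability measure with a density, $w$ is any bounded continuous symmetric function, and $a\ge3$ is an integer. Call $w$ *flat* if for $\nu$-almost every $x_0$ there is $c>0$ such that
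$$1-w(x_0+tu,x_0+tu')=c\,t^a\|u-u'\|^a+o(t^a)\quad\text{as }t\downarrow0, \tag{3.3}$$
uniformly over bounded $u,u'$. Call it *regular* if $\nu$-almost every point has a neighborhood on which
$$1-w(x,x')=\sum_b\|x-x'\|^b\,w_b(x,x'),$$
where the sum is over finitely many integers $b\ge a$ and each $w_b$ is $C^\infty$.

For a conditional law $Q$ and a continuous $\beta:\mathbb R^d\times\mathcal Y^2\to[-\frac12,\frac12]$, put
$$\Delta_x=\iint\beta(x,y,y')(\delta_y-\delta_{y'})\,Q_x(dy)\,Q_x(dy').$$
This signed measure has mass zero and satisfies $|\Delta_x|\le Q_x$. Hence $Q+\Delta$ and $Q-\Delta$ are conditional laws. The *instability* of $Q$ is
$$I(Q)=\sup_\beta\Big\{-\iint w(x,x')\langle\mu(\Delta_x),\mu(\Delta_{x'})\rangle\,d\nu\,d\nu\Big\}\ge0. \tag{3.4}$$

**Theorem 3.1.** *Let $w$ be flat. Let $Q^n$ be random conditional laws with $\mathbb E I(Q^n)\to0$, and let $X\sim\nu$ be independent of them. Then every subsequential limit in distribution of $Q^n_X$ is collapsed. If $w$ is regular and $\mathsf K$ is analytic, every such limit is strongly collapsed.*

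The proof is in Appendix C.

### 3.2 Local Minimizers at a Fixed Batch Size

Call $Q$ a *local minimizer* if, for every conditional law $Q'$, we have $\mathcal E((1-t)Q+tQ')\ge\mathcal E(Q)$ for all small $t>0$. Global minimizers exist, because $\mathcal E$ is weakly continuous on the compact set of joint laws with first marginal $\nu$.

**Corollary 3.2.** *Fix $B\ge k+2$ and suppose $dk\ge3$. For every target $P$ and every local minimizer $Q$ of $\mathcal E$, the random measure $Q_X$ is collapsed. It is strongly collapsed if $\mathsf K$ is analytic and $f$ is smooth.*

The truth is always a critical point of $\mathcal E$. The proof shows that if it has a conditional density, then $\mathcal E$ has a direction of strictly negative curvature there.

## 4 Analysis and the Phase Transition

We now turn to the trained network. Proofs are deferred to Appendix B.

### 4.1 Consistency and Collapse

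**The class $\mathcal G$.** Let $\mathcal G=\mathcal G_n$ consist of all ReLU networks $\mathbb R^m\times\mathbb R^d\to\mathcal Y$ with $\mathcal H$ hidden layers of width $\mathcal W$. Let $\mathcal S$ be the number of parameters. As in CCH, the weights are unrestricted, and we use their general growth condition.

**Assumption 4.1.** $\mathcal H,\mathcal W\to\infty$ and $\mathcal H\mathcal S\log\mathcal S\log n=o(n)$.

**Assumption 4.2.** One of the following holds.

- **(F)** $B$ and $k$ are fixed.
- **(G)** $B/k\to\infty$, and $k$ is either fixed or tends to infinity.

Let $\hat g\in\mathcal G$ be any estimator with $\hat{\mathcal L}(\hat g)\le\inf_{\mathcal G}\hat{\mathcal L}+o_P(1)$, and let $\hat Q$ be its conditional law. Below, $X,\eta,\eta'$ are fresh independent draws. Define
$$\tau_n=\frac{d\,\mathcal H\log\mathcal W}{\log(B/k)}.$$

**Theorem 4.3.** *Suppose Assumptions 2.1, 4.1 and 4.2 hold.*

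*(a) If $\limsup\tau_n<1$, then $\mathcal L(\hat g)\to0$ in probability.*

*(b) Suppose $\liminf\tau_n>1$, $dk\ge3$ and (G) holds. Unless $Y$ is almost surely a function of $X$, there is $c>0$ with $\mathbb P(\mathcal L(\hat g)\ge c)\to1$.*

*(c) Suppose $\liminf\tau_n>1$, $dk\ge3$ and $k$ is fixed. Then every subsequential limit in distribution of $\hat Q_X$ is collapsed.*

*(d) In (c), suppose also that $\mathsf K$ is analytic and, under (F) only, that $f$ is smooth. Then every such limit is strongly collapsed. In particular, if $d>2p$,*
$$\mathbb E\big\|\hat g(\eta,X)-\hat g(\eta',X)\big\|^2\longrightarrow0.$$

For example, take a scalar response, at least three covariates, the Gaussian kernel and any fixed $k$. Above the threshold, the generated conditional variance tends to zero, however large the true one is.

**Remark 4.4.** Under (F) we always have $\tau_n\to\infty$. The same is true under (G) whenever $\mathcal H\mathcal W\ge n^c$ for some $c>0$, since $\mathcal H$ and $\mathcal W$ both diverge. Networks of this size are needed for the bound of CCH to give a polynomial rate.

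**Remark 4.5.** Theorem 4.3 does not contradict CCH. Their Assumption 4.2(4) requires
$$|\langle h_g(x),h_g(x_1)-h_g(x_2)\rangle|\le C\|x_1-x_2\|\quad\text{for all }g\in\mathcal G.$$
Taking $x=x_1$ and $x=x_2$ gives $\|h_g(x_1)-h_g(x_2)\|^2\le2C\|x_1-x_2\|$. Apply this to the constant network $y$ and to a ramp equal to $y$ at $x_1$ and to $y'$ at $x_2$. It follows that $\|\phi(y)-\phi(y')\|^2\le8C\|x_1-x_2\|$, which fails for nearby inputs. Their guarantee therefore concerns a restricted subclass of $\mathcal G$. Theorem 4.3 determines when a restriction is needed.

### 4.2 The Three Exceptional Cases

**Theorem 4.6.** *Suppose Assumptions 2.1 and 4.1 hold, together with (G).*

*(a) If $dk\le2$, the law of $(X,\hat g(\eta,X))$ given the training data converges weakly in probability to the law of $(X,Y)$. Moreover, some sequence of near-minimizers satisfies $\mathcal L(\hat g)\to0$.*

*(b) If $dk\ge3$ and $\liminf\tau_n>1$, then for every $f$ there is a two-valued $Y$, independent of $X$, such that the law of $\hat g(\eta,X)$ given the training data does not converge weakly in probability to the law of $Y$.*

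By part (a), the condition $dk\ge3$ cannot be dropped from Theorem 4.3.

## 5 Conclusion

The nearest-neighbor estimate of ECMMD is consistent for each fixed generator, but it rewards oscillation at the scale of the neighbor distance. A network that cannot oscillate at that scale learns every target. For fixed $k$ with $dk\ge3$, a network that can do so collapses. Objectives that compare two independent draws at the same input avoid this mechanism, since their expectation is $\mathcal L$ plus a constant.

Our results concern minimizers and do not say how quickly gradient descent approaches them. For $k\to\infty$ we prove inconsistency but not collapse. We also leave open the window $\tau_n\to1$, the optimality of the bound $p-d/2$, and conditional consistency of exact minimizers above the threshold when $dk\le2$.

# Supplementary Materials

## A Background and Related Work

**Conditional generators.** CCH is the closest work. Objectives with several draws per input appear in Bouchacourt et al. (2016), Huang et al. (2022) and Shen and Meinshausen (2025). Chai et al. (2026) and Chen et al. (2026) prove rates for them, and Song et al. (2026) use them to compare generators. Chai et al. observe that the nearest-neighbor step makes the rate of CCH depend on $d$. Our results show that this step can change the limit itself.

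**Improper sample losses.** Bellemare et al. (2017) showed that the expected sample Wasserstein loss can have the wrong minimizer. Frongillo et al. (2022) study which sample-based losses are proper for discrete models. Here we describe the minimizers of an improper loss and show that the failure persists as the batches grow.

**Interaction energies.** The exponent $2$ is the classical limit for positive definiteness of $e^{-\|u\|^a}$ (Schoenberg, 1938). Likos et al. (2001) link negative Fourier modes to clustering. Flat potentials force discreteness of unconstrained minimizing measures (Björck, 1956; Balagué et al., 2013; Carrillo et al., 2017). Carazzato et al. (2023) give conditions under which density-constrained minimizers are indicators. Our three-point test comes from this literature. It does not suffice for strong collapse, because our input marginal is fixed and the interaction is flat only in the input variable. The new step, in Appendix C, extends positivity from an arbitrary support to an analytic hull.

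**Other borrowed tools.** Counting and constructing oscillations of ReLU networks follows Montúfar et al. (2014) and Telgarsky (2016). The tiling is a coarse-graining argument in the style of Lebowitz and Penrose (1966). The maximal-rank device in Lemma C.4 goes back to Whitney (1957).

## B Proofs of Corollary 3.2 and Theorems 4.3 and 4.6

Write $\mathcal E^*=\inf_Q\mathcal E(Q)$, with the infimum over all conditional laws. This quantity may depend on $n$. Since $\|h_Q\|\le2$,
$$|\mathcal E(Q)|\le2\sqrt{\mathcal L(Q)}. \tag{B.1}$$
Under (G), put $r=(k/B)^{1/d}$, so that $r\to0$ and $\tau_n=\mathcal H\log\mathcal W/\log(1/r)$. With $v_d$ the volume of the unit ball, define
$$\kappa(u)=\begin{cases}\mathbb P\big(\mathrm{Poisson}(kv_d\|u\|^d)<k\big),&k\text{ fixed},\\ \mathbf 1\{v_d\|u\|^d<1\},&k\to\infty.\end{cases}$$
In both cases $\kappa$ is a probability density. We state six lemmas, deduce the main results, and then prove the lemmas. Facts (D1)–(D5) are listed in Appendix D.

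**Lemma B.1.** *Let $k$ be fixed and $a=dk\ge3$. The weight (3.2) is flat, and it is regular if $f$ is smooth. The weight $\kappa(x-x')$ is flat and regular.*

**Lemma B.2.** *We have $\mathbb E\sup_{\mathcal G}|\hat{\mathcal L}-\mathcal E|\to0$. Hence $\mathcal E(\hat g)\le\inf_{\mathcal G}\mathcal E+o_P(1)$.*

**Lemma B.3.** *Assume (G).*

1. *The density of $(X_1,(X_J-X_1)/r)$ converges in $L^1$ to $f(x)^2\kappa(f(x)^{1/d}u)$.*
2. *For $\varepsilon\in(0,\frac12)$ there are finitely many disjoint closed cubes $D_j$, numbers $\lambda_j>0$ and vectors $m_j$ with $\|m_j\|\le1$ such that*
$$\Big\|f-\sum_j\lambda_j\mathbf 1_{D_j}\Big\|_1\le\varepsilon,\qquad\sum_j\lambda_j\int_{D_j}\|\mu(P_x)-m_j\|\,dx\le\varepsilon.$$
*With $r_j=r\lambda_j^{-1/d}$ and $n$ large, the density of $(X_1,X_J)$ is within $2\varepsilon$ in $L^1$ of*
$$\pi(x,x')=\sum_j\lambda_j\mathbf 1_{D_j}(x)\mathbf 1_{D_j}(x')\,r_j^{-d}\kappa\big((x-x')/r_j\big).$$

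For an integer $R$, let $\mathcal T_j$ be the set of tiles $r_j(Rv+[0,R]^d)$, $v\in\mathbb Z^d$, that lie in $D_j$. For $T\in\mathcal T_j$, let $Q^T$ be the restriction of $Q$ to $T$, rescaled to $[0,R]^d$. For a conditional law $q$ on $[0,R]^d$, put
$$F_j(q)=R^{-d}\iint_{[0,R]^{2d}}\kappa(u-u')\langle\mu(q_u)-m_j,\mu(q_{u'})-m_j\rangle\,du\,du'.$$

**Lemma B.4.** *In the setting of Lemma B.3(2), there is an integer $R$ such that, for all large $n$ and all $Q$,*
$$\Big|\mathcal E(Q)-\mathcal E^*-\sum_j\lambda_j\sum_{T\in\mathcal T_j}|T|\big(F_j(Q^T)-\inf F_j\big)\Big|\le C\varepsilon,$$
*where $C$ is an absolute constant.*

**Lemma B.5.** *If $\liminf\tau_n>1$, then $\inf_{\mathcal G}\mathcal E-\mathcal E^*\to0$.*

**Lemma B.6.** *Assume (G) and $dk\ge3$. Unless $Y$ is almost surely a function of $X$, we have $\limsup\mathcal E^*<0$.*

### B.1 Proof of Corollary 3.2

For $\Delta$ as in (3.4) and $0<t\le1$,
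$$\frac{\mathcal E(Q+t\Delta)+\mathcal E(Q-t\Delta)}2=\mathcal E(Q)+t^2\,\frac{B-1}k\iint w\,\langle\mu(\Delta_x),\mu(\Delta_{x'})\rangle\,d\nu\,d\nu. \tag{B.2}$$
A local minimizer therefore has $I(Q)=0$. Apply Lemma B.1 and Theorem 3.1 to the constant sequence $Q$. ∎

### B.2 Proof of Theorem 4.3

**Part (a).** The hypothesis forces (G) and $r(\mathcal W+1)^{\mathcal H}\to0$. By (D3), $\inf_{\mathcal G}\mathcal L\to0$. By Lemma B.2, it then suffices to show that $\sup_{\mathcal G}|\mathcal E-\mathcal L|\to0$. We have
$$|\mathcal E(g)-\mathcal L(g)|\le2\,\mathbb E\|h_g(X_J)-h_g(X_1)\|.$$
Approximate the limit density in Lemma B.3(1) in $L^1$ by a bounded function with compact support. This reduces the claim to showing, for each $M$, that
$$\sup_{g\in\mathcal G}\ \sup_{\|u\|\le M}\int_{\|x\|\le M}\|h_g(x+ru)-h_g(x)\|\,dx\to0. \tag{B.3}$$

The contribution of $\mu(P_x)$ tends to zero by continuity of translation in $L^1_{\rm loc}$. For the generator, fix $\eta$ and restrict $g(\eta,\cdot)$ to a line. Each layer multiplies the number of linear pieces by at most $\mathcal W+1$. Each output coordinate therefore has total variation at most $2(\mathcal W+1)^{\mathcal H}$ on that line. Integrating over lines parallel to $u$ gives
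$$\int_{\|x\|\le M}\|g(\eta,x+ru)-g(\eta,x)\|\,dx\le C_{M,d,p}\,r(\mathcal W+1)^{\mathcal H}\to0.$$
For every $\delta>0$, uniform continuity gives $\|\phi(y)-\phi(y')\|\le\delta+C_\delta\|y-y'\|$. Averaging over $\eta$ proves (B.3).

**Part (b).** Whenever $\liminf\tau_n>1$, Lemmas B.2 and B.5 and boundedness give
$$\mathbb E\big[\mathcal E(\hat g)-\mathcal E^*\big]\to0. \tag{B.4}$$
Combine this with Lemma B.6 and (B.1).

**Parts (c) and (d).** Under (F), taking $t=1$ in (B.2) shows that $I(\hat Q)\le\mathcal E(\hat g)-\mathcal E^*$. The claims about limits follow from (B.4), Lemma B.1 and Theorem 3.1.

Under (G), let $I$ refer to the weight $\kappa(u-u')$ and the uniform measure on $[0,1]^d$. Fix $\varepsilon$ and take the tiles of Lemma B.4. Given $q$ on $[0,R]^d$, split this cube into $R^d$ unit cells $A$. Write $q^A$ for the restriction to $A$, translated to $[0,1]^d$.

In each cell, add a perturbation as in (3.4), multiplied by an independent random sign. In the expectation of $F_j$, all linear terms and all cross terms between perturbations vanish. Hence
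$$F_j(q)-\inf F_j\ge R^{-d}\sum_AI(q^A).$$
In the original coordinates the cells in $D_j$ have side $r_j$. Lemma B.4 now gives
$$\sum_j\lambda_j\sum_{A\subset D_j}|A|\,I(\hat Q^A)\le\mathcal E(\hat g)-\mathcal E^*+C\varepsilon,$$
where $A$ ranges over the cells of the tiles and $\hat Q^A$ is rescaled to $[0,1]^d$.

Choose a cell independently of the data, with probability proportional to $\lambda_j|A|$, and set $Q^n=\hat Q^A$. By (B.4), $\mathbb E I(Q^n)=O(\varepsilon)$ for large $n$. A uniform point of the chosen cell has law within $O(\varepsilon)$ of $\nu$ in total variation. So for an independent uniform $U\in[0,1]^d$, the laws of $Q^n_U$ and $\hat Q_X$ are within $O(\varepsilon)$ of each other. Let $\varepsilon=\varepsilon_n\to0$ slowly, and apply Lemma B.1 and Theorem 3.1.

Finally, if $d>2p$, every limit in (d) is a point mass. The last display of the theorem follows because $q\mapsto\iint\|y-y'\|^2\,dq\,dq$ is continuous on the compact space $\mathcal P(\mathcal Y)$. ∎

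### B.3 Proof of Theorem 4.6

**Part (a).** In the three cases, $\kappa(u)$ equals
$$e^{-2|u|},\qquad(1+4|u|)e^{-4|u|},\qquad e^{-\pi\|u\|^2}.$$
Each has a positive Fourier transform. With the function $\pi(x,x')$ of Lemma B.3, the form $[h,h']=\iint\pi(x,x')\langle h(x),h'(x')\rangle\,dx\,dx'$ is therefore positive semidefinite. Since $\mathcal E(Q)=[h_Q,h_Q]+O(\varepsilon)$ uniformly in $Q$, and $\mathcal E(P)=0$, we get $\mathcal E^*\to0$.

By (D3), choose $g_n\in\mathcal G_n$ with $\mathcal L(g_n)\to0$. By (B.1) and Lemma B.2, these are near-minimizers. It also follows that $\mathcal E(\hat g)\to0$ in probability for every sequence of near-minimizers.

Fix a measurable $b:\mathbb R^d\to\mathcal K$ with $\|b\|\le1$. Continuity of translation, applied to $b$, gives
$$[h_Q,b]=\int\langle h_Q,b\rangle\,d\nu+O(\varepsilon)+o(1)$$
uniformly in $Q$. Cauchy–Schwarz gives $[h_Q,b]^2\le(1+\varepsilon)[h_Q,h_Q]$. Since $\varepsilon$ is arbitrary, $\int\langle h_{\hat g},b\rangle\,d\nu\to0$ in probability.

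Take $b(x)=\chi(x)F$, with $\chi$ bounded and continuous and $F\in\mathcal K$. Since $\mathsf K$ is characteristic, the Hahn–Banach theorem shows that $\mathcal K$ and the constants span a dense subspace of $C(\mathcal Y)$. Weak convergence of the joint law follows.

**Part (b).** Fix $y_0\ne y_1$ and let $P^\theta=(1-\theta)\delta_{y_0}+\theta\delta_{y_1}$. Write $\mathcal E_\theta$ and $\mathcal E^*_\theta$ for the objective and its infimum under this target. Suppose that the marginal law is recovered for every $\theta$.

Put $v=\mu(P^\theta)-\mu(P^{\theta'})$, and let $h$ be the residual of $Q$ under $P^\theta$. Then
$$\mathcal E_{\theta'}(Q)=\mathcal E_\theta(Q)+\langle v,\mathbb Eh(X_1)+\mathbb Eh(X_J)\rangle+\|v\|^2.$$
The function $\pi(x,x')$ is symmetric, so the law of $X_J$ tends to $\nu$ in total variation. If $Q$ is the generator trained under $P^\theta$, the middle term therefore tends to zero in probability. By (B.4),
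$$\mathcal E^*_{\theta'}\le\mathcal E^*_\theta+4(\theta-\theta')^2+o(1).$$
Moving from $1/2$ to $0$ in $N$ equal steps gives $\mathcal E^*_0\le\mathcal E^*_{1/2}+1/N+o(1)$. Taking $N$ large, Lemma B.6 yields $\limsup\mathcal E^*_0<0$.

On the other hand, convergence of the marginal law to $\delta_{y_0}$ implies $\mathcal L(\hat g)\to0$ at $\theta=0$. Then $\mathcal E_0^*\to0$ by (B.1) and (B.4), a contradiction. ∎

### B.4 Proofs of the Lemmas

#### B.4.1 Proof of Lemma B.1

Spheres are $\nu$-null, so $w$ is continuous. The polynomial $1-G(t)$ has lowest term $\binom{B-2}kt^k$. At a Lebesgue point $x_0$ with $f(x_0)>0$,
$$\Pi(x_0+tu,x_0+tu')=f(x_0)v_d\,t^d\|u-u'\|^d+o(t^d)$$
uniformly over bounded $u,u'$. This proves flatness.

Where $f$ is smooth, write
$$\Pi(x,x')=\|x-x'\|^d\int_{\|v\|\le1}f(x+\|x-x'\|v)\,dv.$$
The integral is a smooth even function of the radius, so by (D5) it is smooth in $(x,x')$. Expanding $1-G$ proves regularity.

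Finally, $1-\kappa(u)=\|u\|^a\gamma(\|u\|^d)$, with $\gamma$ entire and $\gamma(0)>0$. This gives flatness. Splitting $\gamma$ into its even and odd parts gives regularity. ∎

#### B.4.2 Proof of Lemma B.2

By (D1), replacing one observation changes $O_d(k)$ summands of (2.1). It therefore changes $\hat{\mathcal L}(g)$ by $O_d(1/n)$.

Draw an independent second sample. For uniform signs $\sigma\in\{\pm1\}^n$, let $\hat{\mathcal L}_\sigma$ use the $i$th observation of the first or second sample according to $\sigma_i$. Jensen's inequality and exchangeability give
$$\mathbb E\sup_{\mathcal G}|\hat{\mathcal L}-\mathcal E|\le\mathbb E\sup_{\mathcal G}|\hat{\mathcal L}_\sigma-\hat{\mathcal L}_{-\sigma}|.$$
Condition on the $2n$ observations. For each $g$, the difference is odd in $\sigma$ and has bounded differences $O_d(1/n)$. By McDiarmid's inequality it is centered and sub-Gaussian, with variance proxy $O_d(1/n)$.

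Take the $\delta$-cover of (D2), and let $\omega_\phi$ be the modulus of continuity of $\phi$. The maximal inequality bounds the right side by
$$C_{d,p}\Big(\omega_\phi(\delta)+\sqrt{\mathcal H\mathcal S\log\mathcal S\,\log(n/\delta)/n}\Big).$$
Let $n\to\infty$ and then $\delta\to0$. ∎

By the triangle inequality, the lemma also holds when (2.1) is averaged over reshuffled batches or repeated noise draws. Our results therefore cover those variants, including the derandomized loss of CCH.

#### B.4.3 Proof of Lemma B.3

The density in part 1 is
$$\frac{B-1}B\,f(x)f(x+ru)\,G(\Pi(x,x+ru)).$$
Here $f(x+ru)\to f(x)$ locally in measure. At Lebesgue points, $(B/k)\Pi(x,x+ru)\to f(x)v_d\|u\|^d$. The last factor thus tends to $\kappa(f(x)^{1/d}u)$ almost everywhere, by the Poisson limit for fixed $k$ and by Chebyshev's inequality for $k\to\infty$. The limit is a probability density, so Scheffé's lemma gives convergence in $L^1$.

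For part 2, partition a large box into fine dyadic cubes. Let $\lambda_j$ and $m_j$ be the averages of $f$ and $\mu(P_x)$ over them. Discard cubes with $\lambda_j=0$ and shrink the others slightly. Lebesgue differentiation gives the first two bounds.

By Scheffé's lemma, the map $f\mapsto f(x)^2\kappa(f(x)^{1/d}u)$ is $L^1$-continuous on nonnegative functions. We may therefore arrange that replacing $f$ by $\sum_j\lambda_j\mathbf 1_{D_j}$ changes the limit density by at most $\varepsilon$. Pairs with $x\in D_j$ and $x+ru\notin D_j$ have vanishing mass. Remove them and substitute $x'=x+ru$. ∎

#### B.4.4 Proof of Lemma B.4

In (3.1), replace the density of $(X_1,X_J)$ by $\pi(x,x')$, and then replace $\mu(P_x)$ by $m_j$ on $D_j$. Each step costs $O(\varepsilon)$, uniformly in $Q$.

Choose $R$ with $R^{-d}\iint_{[0,R]^{2d}}\kappa(u-u')\,du\,du'\ge1-\varepsilon$. The tiles cover all but $o(1)$ of each $D_j$. Pairs that do not lie in a common tile thus have $\pi$-mass $O(\varepsilon)$ for large $n$. Discarding them gives
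$$\mathcal E(Q)=\sum_j\lambda_j\sum_{T\in\mathcal T_j}|T|F_j(Q^T)+O(\varepsilon).$$
A conditional law can be chosen separately on each tile. Take the infimum over $Q$ and subtract. ∎

#### B.4.5 Proof of Lemma B.5

Under (F), the claim follows from (3.1) and (D3). Assume (G), and fix $\varepsilon$ and $R$ as in Lemma B.4. By (D3) there are networks $G_j(\eta,u)$ with values in $\mathcal Y$ and $F_j(G_j)\le\inf F_j+\varepsilon$.

Choose ReLU cutoffs $\chi_j:\mathbb R^d\to[0,1]$ with disjoint supports and $\chi_j=1$ on $D_j$. Define, coordinatewise,
$$\tilde G(\eta,x,u)=\sum_j\max\big\{-\chi_j(x),\min\{\chi_j(x),G_j(\eta,u)\}\big\}.$$
This network takes values in $\mathcal Y$ and equals $G_j(\eta,u)$ for $x\in D_j$. The same gluing, with scaled cutoffs, gives a network $A(x)$ equal to $\lambda_j^{1/d}x$ on $D_j$. Neither network depends on $n$.

Let $\zeta$ act coordinatewise and agree with $t\mapsto\operatorname{dist}(t,2R\mathbb Z)$ at all coordinates of $A(x)/r$, $x\in\bigcup_jD_j$. Set
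$$g_n(\eta,x)=\tilde G\big(\eta,x,\zeta(A(x)/r)\big).$$
On every $T\in\mathcal T_j$, this is a rescaled and reflected copy of $G_j$. Since $\kappa$ is radial, reflections preserve $F_j$. Lemma B.4 gives $\mathcal E(g_n)\le\mathcal E^*+O(\varepsilon)$.

It remains to realize $\zeta$, which needs $O(1/r)$ linear pieces. One layer of $\ell$ units computes the zigzag
$$t\mapsto\ell t_++2\ell\sum_{i=1}^{\ell-1}(-1)^i(t-i/\ell)_+$$
with $\ell$ pieces on $[0,1]$. Its $s$-fold composition is the zigzag with $\ell^s$ pieces.

Reserve a constant number $H_0$ of layers for $A$ and $\tilde G$, and $2(m+d)$ units per layer to carry $(\eta,x)$. We may then take $\ell=\lfloor(\mathcal W-2m-2d)/d\rfloor$ and $s=\mathcal H-H_0$. Since $s\log\ell=(1+o(1))\mathcal H\log\mathcal W$, the hypothesis gives $r\ell^s\to\infty$. An affine rescaling of the zigzag therefore supplies $\zeta$, and $g_n\in\mathcal G_n$ for large $n$. ∎

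#### B.4.6 Proof of Lemma B.6

The Fourier transform $\hat\kappa$ is negative at some $\omega_0$. For fixed $k$, this follows from Bochner's theorem, because $6\kappa(0)-8\kappa(u)+2\kappa(2u)<0$ for small $u\ne0$. For $k\to\infty$, it follows from the sign changes of the Bessel function $J_{d/2}$.

Some coordinate, say $y_1$, has positive conditional variance on a set of positive probability. Put
$$\Delta_x(dy)=\tfrac12\Big(y_1-\int y_1\,dP_x\Big)P_x(dy),\qquad v(x)=\mu(\Delta_x).$$
Then $\Delta_x$ has mass zero, $|\Delta_x|\le P_x$, and $v\ne0$ on that set. Choose $\lambda>0$ in the essential range of $f$ there, and let $\omega=\lambda^{1/d}\omega_0$. The set
$$E=\{x:f(x)>0,\ v(x)\ne0,\ \hat\kappa(f(x)^{-1/d}\omega)<0\}$$
has positive probability.

Take $Q_x=P_x+\mathbf 1_E(x)\cos(\omega\cdot x/r)\Delta_x$. Apply Lemma B.3(1), continuity of translation for $\mathbf 1_Ev$, and the Riemann–Lebesgue lemma. They give
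$$\mathcal E(Q)\longrightarrow\frac12\int_E\|v(x)\|^2\,\hat\kappa(f(x)^{-1/d}\omega)\,d\nu(x)<0.\qquad∎$$

## C Collapse under Flat Interactions

We work in the setting of Section 3.1. For noninteger $s$, the notation $C^s$ means the local Hölder class. For $z=(y,y')$, put
$$\xi(z)=\phi(y)-\phi(y'),\qquad\Lambda\big((x,z),(x',z')\big)=w(x,x')\langle\xi(z),\xi(z')\rangle.$$
On $\mathcal Y^2$, the map $\xi$ vanishes exactly on the diagonal. Call a set of points $(x,z)$ *positive* if $\Lambda$ is a positive semidefinite kernel on it.

**Proposition C.1.** *Let $w$ be flat, and let $\Sigma\subset\mathbb R^d\times\mathcal Y^2$ be closed and positive.*

1. *If $\xi(z)\ne0$, then $\{x:(x,z)\in\Sigma\}$ is $\nu$-null.*
2. *If $w$ is regular and $\mathsf K$ is analytic, then for $\nu$-almost every $x$ the set $Z_x=\{z:(x,z)\in\Sigma,\ \xi(z)\ne0\}$ has dimension at most $2p-d$.*

### C.1 Proof of Theorem 3.1

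Let $\mathfrak X$ be the set of probability measures on $\mathbb R^d\times\mathcal P(\mathcal Y)$ with first marginal $\nu$. It is weakly compact. For $\Xi\in\mathfrak X$, define
$$\Gamma_\Xi=\int\delta_x\otimes q\otimes q\ \Xi(dx,dq),\qquad I(\Xi)=\sup_\beta\Big\{-\iint(\beta\otimes\beta)\,\Lambda\ d\Gamma_\Xi\,d\Gamma_\Xi\Big\}.$$
The map $\Xi\mapsto\Gamma_\Xi$ is continuous, so $I$ is lower semicontinuous. When $\Xi$ is the law of $(X,Q_X)$, this definition agrees with (3.4).

Let $\Xi_n$ be the law of $(X,Q^n_X)$ given $Q^n$. Every subsequence has a further subsequence along which $\Xi_n$ converges in distribution to a random $\Xi$. Along it, the law of $Q^n_X$ converges to the second marginal of $\mathbb E\,\Xi$. Lower semicontinuity gives $I(\Xi)=0$ almost surely. Both properties in Definition 2.2 are preserved under mixing, so it suffices to treat a fixed $\Xi$ with $I(\Xi)=0$.

Let $\Sigma=\operatorname{supp}\Gamma_\Xi$. Test with multiples of linear combinations of normalized bumps around finitely many points of $\Sigma$. As the bumps shrink, continuity of $\Lambda$ shows that $\Sigma$ is positive. Since $\Sigma$ is closed, for $\Xi$-almost every $(x,q)$ we have
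$$\{x\}\times\operatorname{supp}q\times\operatorname{supp}q\subset\Sigma.$$
Proposition C.1(1) now proves collapse.

For strong collapse, suppose $q$ is not a point mass and $\dim Z_x\le2p-d$. Then $Z_x\ne\emptyset$, so $2p-d\ge0$. If $0<\alpha<\dim\operatorname{supp}q$, then (D4) gives a measure of exponent $\alpha$ on $\operatorname{supp}q$. This measure has no atoms, so its square is carried by $Z_x$. The square has exponent $2\alpha$, and hence $2\alpha\le2p-d$. Thus $\dim\operatorname{supp}q\le p-d/2$. ∎

### C.2 Proof of Proposition C.1

We need three lemmas. The first rules out positive graphs of sufficiently smooth maps. The other two produce such a graph from an arbitrary positive set.

**Lemma C.2.** *Let $w$ be flat and $\Omega\subset\mathbb R^d$ open. Let $z:\Omega\to\mathbb R^{2p}$ be a $C^{a/2}$ map with fewer than $d$ nonconstant coordinates. Assume that $\mathsf K$ is analytic or that $z$ is a constant in $\mathcal Y^2$, and that $\xi(z(x))\ne0$ on $\Omega$. If $E\subset\Omega$ has $\nu(E)>0$, then $\{(x,z(x)):x\in E\}$ is not positive.*

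**Lemma C.3.** *If $w$ is regular, then $\nu$-almost every point has a neighborhood on which $w(x,x')=\langle\psi(x),A\psi(x')\rangle$. Here $\psi$ is a $C^{a/2}$ map into a separable real Hilbert space, and $A$ is a bounded operator.*

**Lemma C.4.** *Let $\mathcal F$ be a ring of real-analytic functions on $\mathbb R^N$, closed under partial derivatives. Let $Z\subset\mathbb R^N$ have $\dim Z>N-d$. Then there are $z_0\in Z$, an integer $0\le c<d$, a tuple $F\in\mathcal F^c$ and a neighborhood $O$ of $z_0$ such that:*

1. *$F(z_0)=0$ and $DF(z_0)$ has rank $c$;*
2. *every member of $\mathcal F$ that vanishes on $Z$ also vanishes on $\{F=0\}\cap O$.*

Part 1 of the proposition is Lemma C.2 with constant $z$. For part 2, a countable covering lets us restrict $x$ to an open set $\Omega$ on which Lemma C.3 applies.

**Step 1: enlarging the positive set.** Put $\Psi(x,z)=\psi(x)\otimes\xi(z)$. Let $V$ be the closed span of $\{\Psi(x,z):(x,z)\in\Sigma,\ x\in\Omega\}$. We have
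$$\Lambda\big((x,z),(x',z')\big)=\langle\Psi(x,z),(A\otimes\mathrm{Id})\Psi(x',z')\rangle.$$
The quadratic form of $A\otimes\mathrm{Id}$ is continuous and $\Sigma$ is positive, so the form is nonnegative on $V$. Consequently the set
$$\bar\Sigma=\{(x,z)\in\Omega\times\mathbb R^{2p}:\Psi(x,z)\in V\}$$
is also positive.

Let $(e_j)$ be an orthonormal basis of $V^\perp$. Then $\bar\Sigma$ is the common zero set of the functions $\Psi_j=\langle\Psi,e_j\rangle$. Let $\mathcal F$ be the ring generated over the integers by the $\Psi_j$ and all their $z$-derivatives. It is countable. Its members are analytic in $z$ and jointly $C^{a/2}$ in $(x,z)$.

**Step 2: a countable decomposition.** Suppose $\dim Z_x>2p-d$. Apply Lemma C.4 to $Z_x$ and the ring $\{F(x,\cdot):F\in\mathcal F\}$. We obtain a tuple $F\in\mathcal F^c$ with $c<d$, and a rational open box $O\subset\{\xi\ne0\}$, with these two properties:

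- $F(x,\cdot)$ has a zero in $O$ at which $\partial_zF$ has rank $c$;
- every zero $z\in O$ of $F(x,\cdot)$ satisfies $(x,z)\in\bar\Sigma$.

Let $E_{F,O}$ be the set of $x\in\Omega$ with both properties. It is a difference of projections of $\sigma$-compact sets, and hence Borel. There are countably many pairs $(F,O)$, so it suffices to prove that each $E_{F,O}$ is $\nu$-null.

**Step 3: selecting a graph.** Suppose $\nu(E_{F,O})>0$. Choose $x_*\in E_{F,O}$ all of whose neighborhoods meet this set in positive measure. Take a zero $z_*\in O$ as in the first property, and choose $c$ coordinates of $z$ that give an invertible minor. Freeze the remaining coordinates at their values in $z_*$.

The implicit function theorem gives a $C^{a/2}$ map $z(x)\in O$ near $x_*$ with $F(x,z(x))=0$. It has at most $c<d$ nonconstant coordinates. By the second property, its graph over $E_{F,O}$ lies in the positive set $\bar\Sigma$. This contradicts Lemma C.2. ∎

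#### C.2.1 Proof of Lemma C.2

Put $s=a/2>1$. Pass to a subset of $E$ of positive Lebesgue measure on which (3.3) holds and $Dz$ has constant rank $\rho<d$. We may also assume that the same $\rho$ components of $z$ have independent gradients throughout $E$.

Near a density point, complete these components to a $C^s$ coordinate chart. On $E$, the gradient of every component of $z$ lies in the span of the first $\rho$ coordinate differentials. In this chart, therefore, $\partial_dz=0$ on $E$.

By Fubini's theorem, some line parallel to the last axis meets $E$ in positive length. Let $E_1$ consist of the points of this intersection that are density points on the line. Let $\tilde z$ be the restriction of $z$ to the line, parametrized so that $0\in E_1$.

The set $E_1$ has no isolated points, and $\tilde z'=0$ on it. Taking difference quotients shows that all derivatives of orders $1,\dots,\lfloor s\rfloor$ vanish on $E_1$. Taylor's theorem and density at $0$ give
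$$\|\tilde z'(t)\|\le C\operatorname{dist}(t,E_1)^{s-1}=o(|t|^{s-1}).$$
Hence $\tilde z(t)-\tilde z(0)=o(|t|^s)$. Density also provides a sequence $t\downarrow0$ with $\pm t\in E_1$.

Return to the original coordinates. For some vector $e\ne0$, we have obtained points $x_i=x_0+ite+o(t)$ of $E$, for $i=-1,0,1$, with
$$\xi_i:=\xi(z(x_i))=\xi_0+o(t^{a/2}).$$
Take $(c_{-1},c_0,c_1)=(1,-2,1)$. By (3.3),
$$\begin{aligned}\sum_{i,j}c_ic_j\,w(x_i,x_j)\langle\xi_i,\xi_j\rangle&=\Big\|\sum_ic_i\xi_i\Big\|^2-\sum_{i,j}c_ic_j\big(1-w(x_i,x_j)\big)\langle\xi_i,\xi_j\rangle\\&=-(2^{a+1}-8)\,c\,\|e\|^a\|\xi_0\|^2\,t^a+o(t^a).\end{aligned}$$
This is negative for small $t$, because $a\ge3$. ∎

#### C.2.2 Proof of Lemma C.3

Kernels with such a factorization are closed under sums and products, by taking direct sums and tensor products. It suffices to treat smooth kernels and $\|x-x'\|^b$ for odd $b\ge a$.

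Locally, a smooth kernel agrees with a smooth periodic one. Expand it as $\sum_{j,l}c_{jl}e_j(x)e_l(x')$ in a real Fourier basis, and write $|j|$ for the size of the frequency of $e_j$. For $M$ large, the map $\psi(x)=((1+|j|)^{-M}e_j(x))_j$ into $\ell^2$ is $C^{a/2}$. The matrix $A_{jl}=c_{jl}(1+|j|)^M(1+|l|)^M$ is Hilbert–Schmidt, since the coefficients decay rapidly.

For odd $b$, let $\chi$ be a smooth, compactly supported radial function equal to $1$ near the origin. The Fourier transform of $\chi(u)\|u\|^b$ is $O((1+\|\omega\|)^{-d-b})$. Indeed, in a smooth dyadic decomposition the piece at radius $2^{-j}$ contributes $O(2^{-j(d+b)}(1+2^{-j}\|\omega\|)^{-M})$ for every $M$.

Regard complex $L^2(d\omega)$ as a real Hilbert space and take
$$\psi(x)(\omega)=(1+\|\omega\|)^{-(d+b)/2}e^{i\omega\cdot x}.$$
Fourier inversion gives the factorization, with $A$ a bounded multiplication operator. The map $\psi$ has $(b-1)/2$ continuous derivatives. For $\|x-x'\|=t\le1$, the squared increment of a derivative of that order is at most
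$$C\int(1+\|\omega\|)^{-d-1}\min\{1,t^2\|\omega\|^2\}\,d\omega\le C't.$$
Thus $\psi\in C^{b/2}\subset C^{a/2}$. ∎

#### C.2.3 Proof of Lemma C.4

Remove from $Z$ all relatively open subsets of dimension at most $N-d$. Their union has a countable subcover, so it also has dimension at most $N-d$. The remaining set $Z^*$ is nonempty, and each of its nonempty relatively open subsets has dimension greater than $N-d$.

Choose $c$ maximal such that some $F_1,\dots,F_c\in\mathcal F$ vanish, with independent gradients, on a nonempty relatively open set $Z'\subset Z^*$. The value $c=0$ is allowed. Since $Z'$ lies in a manifold of dimension $N-c$, we have $c<d$.

Fix $z_0\in Z'$, and order the coordinates so that $\partial(F_1,\dots,F_c)/\partial(z_1,\dots,z_c)$ is invertible there. In a suitable neighborhood $O$ of $z_0$, the set $M=\{F=0\}\cap O$ is a connected analytic manifold. For $l>c$, define
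$$T_lu=\det\frac{\partial(F_1,\dots,F_c,u)}{\partial(z_1,\dots,z_c,z_l)}.$$
These vector fields map $\mathcal F$ into itself and form a tangent frame of $M$ near $z_0$.

If $u\in\mathcal F$ vanishes on $Z'$, then so does each $T_lu$. Otherwise we could append $u$ to the tuple on a smaller relatively open set, contradicting maximality. By induction, all iterated tangential derivatives of $u$ vanish at $z_0$. Analyticity gives $u=0$ on $M$. ∎

## D Technical Results

The proofs use the following standard facts.

**(D1) In-degrees.** In a Euclidean $k$-nearest-neighbor graph on $\mathbb R^d$ without distance ties, every in-degree is at most $\gamma_dk$, where $\gamma_d$ depends only on $d$ (Devroye et al., 1996, Corollary 11.1). Ties have probability zero under Assumption 2.1.

**(D2) Covering numbers.** On any $2n$ inputs, $\mathcal G$ has a uniform $\delta$-cover, $0<\delta<1$, of log-cardinality $O_p(\mathcal H\mathcal S\log\mathcal S\log(n/\delta))$. This combines the pseudo-dimension bound $O(\mathcal H\mathcal S\log\mathcal S)$ of Bartlett et al. (2019) with Theorem 12.2 of Anthony and Bartlett (1999).

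**(D3) Density of generators.** For any finite measure on $\mathbb R^d$ and any conditional law $Q$, the function $x\mapsto\mu(Q_x)$ is an $L^1$-limit of embeddings of ReLU generators with values in $\mathcal Y$. Each of these belongs to $\mathcal G_n$ for all large $n$. To see this, represent $Q$ by a measurable generator through noise outsourcing. Approximate that generator in measure using Lusin's theorem and universal approximation, clip the output, and pad with identity layers.

**(D4) Frostman's lemma.** Say that a probability measure has exponent $\alpha$ if it gives mass $O(t^\alpha)$ to every ball of radius $t$. A compact set of dimension greater than $\alpha$ carries such a measure. A Borel set carrying one has dimension at least $\alpha$ (Mattila, 1995, Chapter 8).

**(D5) Even functions.** A $C^\infty$ function of $(x,t)$ that is even in the scalar $t$ is locally a $C^\infty$ function of $(x,t^2)$ (Whitney, 1943).
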